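# No Mask Left Out: Separating $\epsilon^{-3}$ from $\epsilon^{-4}$ in One-Pass Training via Mask Traversal

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked and low-rank optimizers save memory by reading only part of each stochastic gradient. Yang et al. (2026) obtained an $\tilde{\mathcal O}(\epsilon^{-3})$ iteration bound by visiting every (mask, sample) pair, but their bound is proportional to the dataset size. We prove a separation that does not involve the dataset size. On smooth nonconvex *valley* objectives, whose noise near stationary points lies in directions of positive curvature, one pass of mask traversal drives the gradient along the valley below $\epsilon$ in $\tilde{\mathcal O}(\epsilon^{-3})$ iterations, in any dimension and with no optimizer state. On the same class, every algorithm that repeats no pair and omits even one mask from each sample needs $\Omega(\epsilon^{-4})$ iterations, whatever its memory, and so does every algorithm that reads each gradient once through an adaptively chosen projection of rank $0.99d$. A polynomial separation persists for the full gradient when the negative curvature is below one third of the curvature of the valley walls.

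## 1 Introduction

In the training of large language models, gradients and optimizer states occupy several times as much memory as the weights. Two families of methods reduce this cost by using only part of each stochastic gradient. **Masking methods**, such as LISA (Pan et al., 2024) and SIFT (Song et al., 2024), keep a subset of the coordinates. **Projection methods**, such as GaLore (Zhao et al., 2024) and GoLore (He et al., 2024), keep a subspace. Yang et al. (2026) introduced Omni-Masked Gradient Descent (OMGD), which visits each (mask, sample) pair once per cycle. They proved an iteration complexity of $\tilde{\mathcal O}(\epsilon^{-3})$, against the usual $\mathcal O(\epsilon^{-4})$.

That comparison leaves three points open. (i) The OMGD bound is proportional to the dataset size $n_{\rm data}$ and is never below the cost of full-batch gradient descent. It therefore says nothing about pre-training, where the data are read about once. (ii) The accompanying lower bound concerns two particular i.i.d. update rules on least squares. (iii) The standard theory of compression charges only a constant factor for discarding a constant fraction of each gradient, which suggests that traversal has little to gain in one pass.

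This leads to the following question. Can mask traversal (a) improve the exponent of $\epsilon$ with no dependence on the dataset size, and (b) do so in a way that no cleverer choice of partial gradients can match?

We answer both parts positively for valley landscapes, a model of pre-training losses in which most of the gradient noise points up the steep walls (Wen et al., 2024). Such noise does little harm, because the walls push the iterate back. A mask, however, turns part of it into noise along the flat floor. This part cancels to first order when all masks are applied to the same sample. We show that if one mask is missing, no processing of the others can remove it.

Our contributions are as follows.

- **Traversal is sufficient.** One-pass OMGD, with any order of the pairs, needs $\tilde{\mathcal O}(\epsilon^{-3}+\delta^2\epsilon^{-4})$ iterations, where $\delta\in[0,1]$ measures the departure from an exact valley (Theorems 4.6 and 4.7). The floor may be curved and nonconvex, and its Hessian need not be Lipschitz.
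- **Traversal is necessary.** Any algorithm that repeats no pair must either apply all masks to $\Omega(\epsilon^{-2}+\delta^2\epsilon^{-4})$ samples or make $\Omega(\epsilon^{-4})$ queries (Theorem 4.8). In particular, OMGD is optimal up to logarithms when $\delta^2\ge\epsilon$.
- **Adaptive subspaces do not help.** The same dichotomy holds for arbitrary projections that discard any fixed fraction of the dimensions (Theorem 4.9).

**Table 1.** Iteration complexity for $\delta=0$. The first three rows do not use the valley assumption. The last two concern the gradient along the valley.

| Algorithm | Optimizer state | Iterations |
|---|---|---|
| SGD (Ghadimi & Lan, 2013) | none | $\mathcal O(\epsilon^{-4})$ |
| OMGD (Yang et al., 2026) | none | $\tilde{\mathcal O}(n_{\rm data}\,\epsilon^{-3})$ |
| SPIDER (Fang et al., 2018) | full-size vectors | $\mathcal O(\epsilon^{-3})$ |
| **One-pass OMGD (this paper)** | none | $\tilde{\mathcal O}(\epsilon^{-3})$ |
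| **No pair repeated, no sample completed (this paper)** | unlimited | $\Omega(\epsilon^{-4})$ |

## 2 Related Work

Three lines of work are closest to ours.

**Masks and Sample Reuse.** Besides Yang et al. (2026), the closest work is that of Dexheimer & Schmidt-Hieber (2024). They show that taking many random-direction steps on each sample removes a factor of $d$ from the sample complexity of forward gradient descent in the linear model. Szlendak et al. (2022) use complementary masks across workers. With exact gradients on strongly convex problems, permuted and independent coordinates have the same worst-case complexity (Li & Sun, 2026). Our separation comes from the noise, and it changes the exponent of $\epsilon$ at an equal number of masked gradients.

**SGD in Valleys.** Gradients of neural networks concentrate in the top eigenspace of the Hessian (Gur-Ari et al., 2018), and Wen et al. (2024) use a valley model to explain learning-rate decay. Splitting SGD into a slow trajectory and a mean-reverting fluctuation is an idea we take from Damian et al. (2021) and Li et al. (2022). Tyurin et al. (2026) use the alignment of noise and curvature to improve the constant in the $\epsilon^{-4}$ bound. With a Lipschitz Hessian, SGD attains $\tilde{\mathcal O}(\epsilon^{-3.5})$ (Fang et al., 2019).

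**Lower Bounds.** We follow the randomly rotated chains of Carmon et al. (2020) and Arjevani et al. (2023). The latter place the noise on the next link of the chain, which is a flat direction, so we need a different chain. Our change of measure is in the spirit of Simchowitz et al. (2018). The lower bounds for compressed gradients of Acharya et al. (2021) and Huang et al. (2022) lose a factor determined by the compression ratio. Ours lose a power of $\epsilon$.

## 3 Methodology

### 3.1 Problem Formulation

We consider
$$\min_{\theta\in\mathbb R^d}F(\theta)=\mathbb E_z f(\theta;z),$$
given independent samples $z$. Empirical risk minimization is the case where $z$ is uniform on a dataset of any size. A family of *masks* is a set of orthogonal projectors $P_1,\dots,P_M$ with $\sum_jP_j=I$. The main example is a partition of the coordinates into blocks. One *iteration* evaluates one masked gradient $P_j\nabla f(\theta;z)$.

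### 3.2 One-Pass Mask Traversal

Algorithm 1 runs each OMGD cycle on a fresh batch of $N$ samples. The batch size is a constant chosen by the user, and $N=1$ is allowed. The masks and the order may change from cycle to cycle. Besides $\theta$, the only vector stored is the current masked gradient.

> **Algorithm 1: One-Pass OMGD**
>
> **Input:** initial point $\theta=\theta_0$; batch size $N$; learning rates $\gamma_0,\gamma_1,\dots$; a number of cycles.
>
> For each cycle $k=0,1,\dots$:
> 1. Draw fresh samples $z_{k,1},\dots,z_{k,N}$.
> 2. For each $(j,i)\in[M]\times[N]$, in any order, set $\theta\leftarrow\theta-\frac{\gamma_k}{N}P_j\nabla f(\theta;z_{k,i})$.
>
> **Output:** the last iterate.

### 3.3 Competing Algorithms

We compare Algorithm 1 with two classes of randomized, adaptive algorithms. Both have unlimited memory and computation, and both see the problem only through their queries.

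A **masked algorithm** uses a partition of the coordinates into $M\ge2$ equal blocks. A query $(\theta,j,i)$ returns $P_j\nabla f(\theta;z_i)$, and no pair $(j,i)$ is queried twice. A sample is *complete* once all $M$ masks have been applied to it. Algorithm 1 with these blocks belongs to this class.

A **projected algorithm** chooses a point $\theta$ and any subspace $W$, and receives the projection $P_W\nabla f(\theta;z)$ for a fresh sample $z$. Given $\beta\in(0,1)$, the sample counts as *complete* if $\dim W>(1-\beta)d$. This class contains the one-pass versions of LISA, SIFT, GoLore and GaLore, with any inner optimizer. Gradients that are read in full to select a subspace count as complete.

An algorithm has **budget** $(T,n)$ if it makes at most $T$ queries and completes at most $n$ samples.

## 4 Theoretical Results

**Table 2.** Notation.

| Symbol | Meaning | Symbol | Meaning |
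|---|---|---|---|
| $x_k$ | iterate at the start of cycle $k$ | $\mathbb E_k$ | expectation given earlier cycles |
| $\xi(\theta;z)$ | $\nabla f(\theta;z)-\nabla F(\theta)$ | $\xi_k$ | $\frac1N\sum_i\xi(x_k;z_{k,i})$ |

Norms are Euclidean or operator norms. The first two assumptions are standard. The third describes the valley, and it constrains the problem only where the gradient is small.

**Assumption 4.1 (Lower boundedness).** $F(\theta_0)-\inf F\le\Delta$.

**Assumption 4.2 (Smoothness and noise).** Every $\nabla f(\cdot\,;z)$ is $L$-Lipschitz, $\mathbb E_z\xi(\theta;z)=0$, and $\|\xi(\theta;z)\|\le\sigma$. The function $F$ is $C^2$, and $\nabla^2F\succeq-\ell I$ for some $0<\ell\le L$.

**Assumption 4.3 ($\delta$-valley).** Let $\delta\in[0,1]$, $G>0$ and $0<\mu\le L$. On the set $\mathcal U=\{\theta:\|\nabla F(\theta)\|\le G\}$ there is a $\rho$-Lipschitz field of symmetric matrices $A(\theta)$ whose nonzero eigenvalues lie in $[\mu,L]$. With $\Pi(\theta)$ the projector onto the range of $A(\theta)$, at every point of $\mathcal U$ and for every $z$,
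$$\max\left\{\frac{\|(\nabla^2F-A)\Pi\|}{\mu},\ \frac{\|(I-\Pi)\xi\|}{\sigma}\right\}\le\delta+\frac{\|\nabla F\|}{G}.$$

The range of $\Pi$ spans the walls of the valley. We set $A=\Pi=0$ outside $\mathcal U$ and call $\nabla^\flat F=(I-\Pi)\nabla F$ the *flat gradient*. Algorithm 1 is not given $A$ or $\Pi$.

Every problem satisfying Assumption 4.2 is a $1$-valley, with $A=0$. For a curved $0$-valley, let $\pi$ be the nearest-point map onto a compact smooth submanifold. Suppose that all points with small gradient lie in a thin tube on which $F(\theta)=\varphi(\pi(\theta))+\frac\mu2\|\theta-\pi(\theta)\|^2$, and that the noise on the submanifold is normal to it. The floor $\varphi$ can be any $C^2$ function.

In the upper bounds, $C$ and the thresholds $r_0,\epsilon_0$ depend only on $\Delta,L,\sigma,\mu,\rho,G,M,N$. The notation $\tilde{\mathcal O}$ hides such constants and powers of $\log(1/\epsilon)$. Nothing depends on $d$ or on the dataset size.

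The first lemma says that a cycle is an unmasked step up to a second-order error.

**Lemma 4.4.** If $\gamma_kL\sqrt M\le\frac12$, then $x_{k+1}=x_k-\gamma_k(\nabla F(x_k)+\xi_k+b_k)$, where
$$\|b_k\|\le2\gamma_kL\sqrt M\,(\|\nabla F(x_k)\|+\sigma).$$

A cycle therefore preserves the direction of the noise. We can then remove the fluctuation across the valley and prove descent for what remains.

**Lemma 4.5 (Descent lemma).** Under Assumptions 4.1–4.3, let $r\le r_0$, $s=\delta+r$ and $0<\gamma_k\le r^2$. There are adapted sequences $y_k,w_k$ with $w_0=0$ and $\|x_k-y_k\|\le\|w_k\|$, defined up to and including the first index at which $\|w_k\|>2r$. Write $g_k=\nabla F(y_k)$. Before that index:

**(a)** $y_{k+1}=y_k-\gamma_k(g_k+\xi_k^\flat+e_k)$, where $\mathbb E_k\xi^\flat_k=0$, $\|\xi_k^\flat\|\le C(\|g_k\|+s)$ and $\|e_k\|\le Cr(\|g_k\|+s)$.

**(b)** $\mathbb E_kF(y_{k+1})\le F(y_k)-\frac{\gamma_k}2\|g_k\|^2+C\gamma_kr^2s^2$.

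**(c)** For $t=\mu/(4\gamma_k\sigma^2)$, we have $\mathbb E_ke^{t\|w_{k+1}\|^2}\le\exp\big((1-\gamma_k\mu)t\|w_k\|^2+\gamma_k\mu/4\big)$.

**(d)** $\|\nabla^\flat F(x_k)\|\le\|g_k\|+Cr(\|g_k\|+s)$.

When $\delta=0$ and $r^2\approx\gamma_k$, the error in (b) has order $\gamma_k^3$ instead of the usual $\gamma_k^2$. This gives the improved rate.

**Theorem 4.6 (Convergence rate, flat gradient).** Let Assumptions 4.1–4.3 hold and $\epsilon\le\epsilon_0$. With a suitable constant learning rate and a random number of cycles, the output $\hat\theta$ of Algorithm 1 satisfies $\|\nabla^\flat F(\hat\theta)\|\le\epsilon$ with probability at least $0.9$, after at most
$$T=\tilde{\mathcal O}\big(\epsilon^{-3}+\delta^2\epsilon^{-4}\big)\ \text{ iterations.}$$

One final drop of the learning rate also removes the gradient across the valley.

**Theorem 4.7 (Convergence rate, full gradient).** Suppose in addition that $\ell\le\mu$, and put $\bar\epsilon=\epsilon^{1+\ell/\mu}$. With one drop of the learning rate, $\|\nabla F(\hat\theta)\|\le\epsilon$ holds with probability at least $0.9$, after at most
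$$T=\tilde{\mathcal O}\big(\bar\epsilon^{-3}+\delta^2\bar\epsilon^{-4}\big)\ \text{ iterations.}$$

We now show that these rates require complete samples. Below, $c>0$ is an absolute constant. Call a budget *sufficient* if, for infinitely many $d$, some algorithm with that budget achieves $\|\nabla^\flat F(\hat\theta)\|\le\epsilon$ with probability at least $\frac12$ on every problem satisfying Assumptions 4.1–4.3. Since $\|\nabla^\flat F\|\le\|\nabla F\|$, the lower bounds also apply to the full gradient.

**Theorem 4.8 (Masked algorithms).** Let $\epsilon^2\le c\Delta\ell$. Every sufficient budget for masked algorithms satisfies
$$T\ge\frac cM\cdot\frac{\Delta\ell\sigma^2}{\epsilon^4}\qquad\text{or}\qquad n\ge\frac cM\left(\frac{\Delta\ell}{\epsilon^2}+\frac{\Delta\ell\,\delta^2\sigma^2}{\epsilon^4}\right).$$

**Theorem 4.9 (Projected algorithms).** The same statement holds for projected algorithms, with $c\beta^3$ in place of $c/M$.

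**Remark 4.10 (The separation).** Take $\delta=0$. An algorithm that completes no sample needs $\Omega(\epsilon^{-4})$ queries. This is tight, because one can assemble a gradient from $M$ independent samples and run SGD. OMGD needs $\tilde{\mathcal O}(\epsilon^{-3})$ iterations for the flat gradient. For the full gradient, its exponent is below $4$ whenever $\ell<\mu/3$. For $\ell=\mu/\log(1/\epsilon)$, the full-gradient bounds are $\tilde{\mathcal O}(\epsilon^{-3})$ and $\tilde\Omega(\epsilon^{-4})$.

**Remark 4.11 (Optimality).** Since $T\ge n$, every algorithm in either class needs $\Omega(\delta^2\epsilon^{-4})$ queries. Theorem 4.6 therefore has the optimal dependence on $\epsilon$ and $\delta$, up to logarithms, whenever $\delta^2\ge\epsilon$. The case $\delta=1$ shows that some structural assumption is needed: under Assumptions 4.1 and 4.2 alone, none of these algorithms beats $\epsilon^{-4}$.

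**Remark 4.12 (Scope).** The ban on repeated pairs cannot be dropped. SPIDER, applied block by block, reaches $\epsilon^{-3}$ by querying the same pair at two points and storing a full-size estimator. Requiring the whole Hessian to be $\rho$-Lipschitz does not remove the separation. The hard instances have this property when $\ell=c\sqrt{\rho\epsilon}$, and the lower bound is then $\Omega(\epsilon^{-7/2})$.

## 5 Illustrative Example

We report no experiments. The mechanism can be seen with $d=M=2$. Put
$$u=\frac{\theta_1-\theta_2}{\sqrt2},\qquad v=\frac{\theta_1+\theta_2}{\sqrt2},\qquad f(\theta;z)=\frac12u^2+zu,\qquad z=\pm1.$$
The noise acts on the wall coordinate $u$, and unmasked SGD never moves the floor coordinate $v$. Now update $\theta_1$ with a sample $z$ and then $\theta_2$ with a sample $z'$, both with learning rate $\gamma$. The floor coordinate changes by
$$\underbrace{\tfrac\gamma2(z'-z)}_{\text{coverage term}}\ -\ \underbrace{\tfrac{\gamma^2}4(u+z)}_{\text{splitting term}}.$$

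With traversal, $z'=z$ and only the splitting term remains. It acts as a gradient error of order $\gamma$, so $\gamma\approx\epsilon$ is small enough. With independent samples, the floor receives gradient noise of constant size, and the usual analysis requires $\gamma\approx\epsilon^2$. Reaching stationarity takes about $1/(\gamma\epsilon^2)$ cycles, which gives the exponents $3$ and $4$.

In both cases the masks are drawn without replacement. The gain comes from applying them to the *same sample*. Cycling through layers while always reading new data falls under the lower bound.

The hard instances are high-dimensional versions of this example. When $\delta=0$, unmasked SGD performs exact gradient descent on their floor and finds a small flat gradient in $\mathcal O(\epsilon^{-2})$ steps. By Theorem 4.9, discarding one percent of the dimensions of each gradient squares this complexity.

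## 6 Conclusion

On valley landscapes, mask traversal improves the exponent of $\epsilon$ in a single pass and without optimizer state. Among algorithms that do not reread a gradient component, no choice of masks, subspaces or memory obtains this improvement without completing samples. For practice, the results suggest replaying each batch once per mask before discarding it.

Two questions remain open. We do not know the optimal rate when $\delta^2<\epsilon$. We also do not know whether a method without optimizer state can avoid the term $\ell/\mu$ in the exponent of Theorem 4.7.

## Appendix A: Theoretical Details

### A.1 Proof of Lemma 4.4

Let $\theta_{j,i}$ be the point at which the pair $(j,i)$ is evaluated, and put $\hat g_i=\sum_jP_j\nabla f(\theta_{j,i};z_{k,i})$. Let $D$ be the largest distance from $x_k$ reached during the cycle.

Every iterate of the cycle has the form $x_k-\frac{\gamma_k}N\sum_iQ_i\hat g_i$, where each $Q_i$ is a sum of some of the masks. Hence $D\le\gamma_k\max_i\|\hat g_i\|$. The masks have orthogonal ranges, so
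$$\|\hat g_i-\nabla f(x_k;z_{k,i})\|\le\sqrt M\,LD .$$
Combining the two inequalities gives $D\le2\gamma_k(\|\nabla F(x_k)\|+\sigma)$. Finally, $b_k$ is the average of the vectors $\hat g_i-\nabla f(x_k;z_{k,i})$. ∎

### A.2 Proof of Lemma 4.5

**Step 1: Construction.** Take two points of $\mathcal U$, with matrices $A,A'$ and projectors $\Pi,\Pi'$. With $A^+$ the pseudoinverse,
$$(I-\Pi')\Pi=(I-\Pi')(A-A')A^+,\qquad \Pi-\Pi'=(I-\Pi')\Pi-\Pi'(I-\Pi).$$
Hence $\Pi$ is $(2\rho/\mu)$-Lipschitz on $\mathcal U$.

Let $\psi(y)$ be $2-4\|\nabla F(y)\|/G$ clipped to $[0,1]$. This function is Lipschitz and vanishes outside $\mathcal U$, so $\Theta=\psi\Pi$ is $C$-Lipschitz on all of $\mathbb R^d$.

Starting from $y_0=x_0$ and $w_0=0$, we maintain
$$x_k=y_k+\psi(y_k)w_k,\qquad\Pi(y_k)w_k=w_k .$$
Given $\|w_k\|\le2r$, put
$$\tilde w=(I-\gamma_kA(y_k))w_k-\gamma_k\Pi(y_k)\xi_k .$$
Then $\Pi(y_k)\tilde w=\tilde w$ and $\|\tilde w\|\le3r$. For small $r$, the map $y\mapsto x_{k+1}-\Theta(y)\tilde w$ is a contraction. Let $y_{k+1}$ be its fixed point, and set $w_{k+1}=\Pi(y_{k+1})\tilde w$. Both invariants are preserved.

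**Step 2: Two estimates.** Write $h=\|g_k\|+s$ and $\xi_k^\flat=(I-\Theta(y_k))\xi_k$. Clearly $\mathbb E_k\xi_k^\flat=0$. We claim that
$$\|\nabla F(x_k)-g_k-\psi(y_k)A(y_k)w_k\|\le Crh,\qquad\|\xi_k^\flat\|\le Ch.\tag{1}$$

If $\|g_k\|>G/4$, then $h$ is bounded below. Both (1) and (d) then follow from $L$-smoothness and $\|\xi_k\|\le\sigma$.

Otherwise $\psi(y_k)=1$. Every $\theta$ on the segment $[y_k,x_k]$ has $\|\nabla F(\theta)\|\le\|g_k\|+2Lr$. So $\theta\in\mathcal U$, and the right side in Assumption 4.3 is at most $Ch$. Also $\|(I-\Pi(\theta))w_k\|\le Cr^2$. Therefore
$$\|(\nabla^2F(\theta)-A(y_k))w_k\|\le\|(\nabla^2F(\theta)-A(\theta))\Pi(\theta)w_k\|+Cr^2\le Crh .$$
Integrating along the segment gives the first bound in (1). The second follows from $\|\xi_k^\flat\|\le\|(I-\Pi(x_k))\xi_k\|+Cr$. Part (d) follows from (1) and
$$\|(I-\Pi(x_k))A(y_k)w_k\|\le\|A(y_k)-A(x_k)\|\,\|w_k\|\le Cr^2 .$$

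**Step 3: Parts (a) and (b).** By the construction and Lemma 4.4,
$$y_{k+1}-y_k=-\gamma_k\big[\nabla F(x_k)-\psi(y_k)A(y_k)w_k+\xi_k^\flat+b_k\big]+\big(\Theta(y_k)-\Theta(y_{k+1})\big)\tilde w .$$
Here $\|b_k\|\le Cr^2(\|g_k\|+1)\le Crh$, and the last term has norm at most $Cr\|y_{k+1}-y_k\|$. For small $r$, (1) gives $\|y_{k+1}-y_k\|\le C\gamma_kh$. The last term is thus at most $C\gamma_krh$, which proves (a).

Smoothness and (a) give
$$\mathbb E_kF(y_{k+1})\le F(y_k)-\gamma_k\|g_k\|^2+C\gamma_krh\|g_k\|+C\gamma_k^2h^2 .$$
Young's inequality and $\gamma_k\le r^2$ yield (b).

**Step 4: Part (c).** Put $w'=(I-\gamma_kA(y_k))w_k$, so that $\|w'\|\le(1-\gamma_k\mu)\|w_k\|$. Then
$$\|w_{k+1}\|^2\le\|\tilde w\|^2\le\|w'\|^2-2\gamma_k\langle w',\xi_k\rangle+\gamma_k^2\sigma^2 .$$
Hoeffding's lemma gives
$$\mathbb E_ke^{-2t\gamma_k\langle w',\xi_k\rangle}\le e^{2t^2\gamma_k^2\sigma^2\|w_k\|^2}=e^{t\gamma_k\mu\|w_k\|^2/2}.$$
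Since $(1-\gamma_k\mu)^2+\gamma_k\mu/2\le1-\gamma_k\mu$, part (c) follows. ∎

### A.3 Proof of Theorems 4.6 and 4.7

Let $\Lambda=\log(1/\epsilon)$. Put $\alpha=\epsilon/2$ for Theorem 4.6 and $\alpha=\bar\epsilon/\Lambda^2$ for Theorem 4.7. Set
$$\gamma=\frac{\min\{\alpha,\alpha^2/\delta^2\}}{\Lambda^4},\qquad r=\Lambda\sqrt\gamma,\qquad K_0=\left\lceil\frac{\Lambda^2}{\gamma\alpha^2}\right\rceil .$$
Then $r\le\sqrt\alpha/\Lambda$ and $rs\le2\alpha/\Lambda$.

The first stage runs $k_*$ cycles at rate $\gamma$, where $k_*$ is independent and uniform on $\{0,\dots,K_0-1\}$. For Theorem 4.7, a second stage runs $K_1$ cycles at rate $\gamma'$, where
$$\gamma'=\min\{\gamma,\epsilon^2/\Lambda^4\},\qquad K_1=\lceil\Lambda/(\mu\gamma')\rceil .$$
The total $MN(K_0+K_1)$ has the stated order. Below, $o(1)$ refers to $\epsilon\to0$ and is uniform in $d$, $\delta$ and $\ell$.

**Step 1: The fluctuation stays small.** After the first index with $\|w_k\|>2r$, set all later $w_k$ to zero. Lemma 4.5(c) then holds at every index.

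Consider a stage with constant rate $\eta$. Index it from $0$ and condition on its start. Iterating (c) with Jensen's inequality gives
$$\log\mathbb Ee^{t\|w_k\|^2}\le e^{-\eta\mu k}\,t\|w_0\|^2+\tfrac14 .$$
By Markov's inequality, the bound
$$\|w_k\|^2\le e^{-\eta\mu k}\|w_0\|^2+\eta\Lambda^2\tag{2}$$
fails with probability at most $2e^{-\mu\Lambda^2/(4\sigma^2)}$. There are $e^{O(\Lambda)}$ cycles, so (2) holds throughout both stages with probability $1-o(1)$.

On this event $\|w_k\|\le r$ in the first stage and $\|w_k\|\le\sqrt2\,r$ in the second. At the end of the second stage,
$$\|w_{K_1}\|^2\le\epsilon r^2+\epsilon^2/\Lambda^2\le2\epsilon^2/\Lambda^2 .\tag{3}$$

**Step 2: The first stage.** Extend this stage to $K_0$ cycles, and let $\bar k$ be the first index with $\|w_{\bar k}\|>2r$. Summing Lemma 4.5(b) gives
$$\mathbb E\big[\|g_{k_*}\|^2\mathbf 1\{k_*<\bar k\}\big]\le\frac{2\Delta}{\gamma K_0}+Cr^2s^2\le\frac{C\alpha^2}{\Lambda^2}.$$
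Hence $\|g_{k_*}\|\le\alpha$ with probability $1-o(1)$. Lemma 4.5(d) then gives $\|\nabla^\flat F(x_{k_*})\|\le2\alpha$, which proves Theorem 4.6.

**Step 3: The second stage.** Restart the index at $0$, so that $\|g_0\|\le\alpha$. Since $\ell\le\mu$, we have $\epsilon\le\Lambda\sqrt\alpha$, and hence $r(\epsilon+s)\le2\alpha$.

Let $Z_k=\gamma'\sum_{i<k}\xi_i^\flat$, stopped at the first index at which $\|w_i\|>2r$ or $\|g_i\|>\epsilon$. By Lemma 4.5(a),
$$\mathbb E\|Z_{K_1}\|^2\le C\Lambda\gamma(\epsilon+s)^2\le C\alpha^2/\Lambda .$$
Doob's inequality gives $\max_k\|Z_k\|\le\alpha$ with probability $1-o(1)$. We work on this event and on that of Step 1.

We show by induction that $\|g_k\|\le\epsilon/2$. The map $\Psi(y)=y-\gamma'\nabla F(y)$ is $(1+\gamma'\ell)$-Lipschitz, and it moves $y_0$ by at most $\gamma'\alpha$. Put $v_k=y_k+Z_k$. If the claim holds up to index $k$, then $\|e_k\|\le C\alpha$ and $\|v_{k+1}-\Psi(v_k)\|\le C\gamma'\alpha$. Thus
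$$\|v_{k+1}-y_0\|\le(1+\gamma'\ell)\|v_k-y_0\|+C\gamma'\alpha .$$
Since $(1+\gamma'\ell)^{K_1}\le2\epsilon^{-\ell/\mu}$, unrolling this recursion gives
$$\|v_{k+1}-y_0\|\le C\Lambda\alpha\,\epsilon^{-\ell/\mu}=C\epsilon/\Lambda .$$
Hence $\|g_{k+1}\|\le\alpha+L(\alpha+C\epsilon/\Lambda)\le\epsilon/2$, which closes the induction. With (3), we obtain $\|\nabla F(x_{K_1})\|\le\epsilon/2+L\|w_{K_1}\|\le\epsilon$. ∎

### A.4 A Chain That Is Hard under Gaussian Noise

From here on, all constants are absolute. We build a function whose $k$-th hidden direction must be learned to constant accuracy before the next one is revealed.

Let $c_0=2^{-10}$, and fix two smooth functions:

- $\chi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and $|\chi'|\le2$.
- $\phi(t)=t$ for $t\le c_0/4$ and $\phi(t)=t-1$ for $t\ge\frac12$. Moreover $|\phi'|\le2$, and $\phi\le c_0/2$ on $(-\infty,\frac12]$.

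Put $V(t)=\int_0^t(\phi(t')-t')\,dt'$. Then $V=0$ on $(-\infty,c_0/4]$ and $|V'|\le2$.

Let $u_1,\dots,u_K\in\mathbb R^m$ be orthonormal. Write $p_j=\langle u_j,x\rangle$ and $R=20\sqrt K$. For $k\le K$, define
$$B_k(x)=\tfrac12\|x\|^2+\chi\big(\|x\|^2/R^2\big)\sum_{j\le k}V(p_j),\qquad\Omega_k=\{x:\|\nabla B_k(x)\|<\tfrac14\}.$$
Since $|\sum_jV(p_j)|\le2\sqrt K\|x\|$, we have $\|\nabla B_k(x)-x\|\le18\sqrt K$. So $\Omega_k$ lies in the open ball of radius $R$. In that ball,
$$\nabla B_k(x)=x^\perp+\sum_{j\le k}\phi(p_j)u_j,\qquad\|\nabla^2B_k(x)\|\le2,$$
where $x^\perp$ is the part of $x$ orthogonal to $u_1,\dots,u_k$. Consequently, on $\Omega_k$,
$$\|x^\perp\|<\tfrac14,\qquad p_j\in(-\tfrac14,\tfrac12)\cup(\tfrac34,\tfrac54)\quad\text{for }j\le k.\tag{4}$$

For $x\in\Omega_k$, let $\iota$ be the least $j\le k$ with $p_j<\frac12$. Define
$$\Phi_k(x)=B_k(x)-c_0\,\chi\big(64\|\nabla B_k(x)\|^2\big)\,p_\iota ,$$
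where the second term is zero if $x\notin\Omega_k$ or if $\iota$ does not exist. By (4), $\iota$ is locally constant. The cutoff vanishes near the boundary of $\Omega_k$, so $\Phi_k$ is smooth. Put $\Phi=\Phi_K$.

**Lemma A.1.**

**(a)** $\Phi(0)=0$ and $\Phi\ge-3K$. Also $\|\nabla^2\Phi\|$ and $\|\nabla^3\Phi\|$ are at most an absolute constant $C_0$.

**(b)** $\nabla\Phi_k(x)=\lambda u_k+v$, where $|\lambda|\le3$, and both $\lambda$ and $v$ are determined by $x$, $u_1,\dots,u_{k-1}$ and the number $p_k$.

**(c)** Let $x'$ be the part of $x$ orthogonal to $u_1,\dots,u_{k-1}$. Suppose that

1. either $\|x\|>2R$, or $p_j<c_0/4$ for all $j>k$; and
2. $p_k\le\frac12\|x'\|$.

Then $\nabla\Phi(x)=\nabla\Phi_k(x)$ and $\|\nabla\Phi(x)\|\ge c_0/2$.

*Proof.* (a) We have $\Phi(x)\ge\frac12\|x\|^2-2\sqrt K\|x\|-c_0\ge-3K$. On the ball of radius $2R$, the sum $\sum_jV(p_j)$ is $O(R^2)$ and its gradient is $O(R)$. Its derivatives of orders two to four are diagonal in the $u_j$ with bounded entries, so they have bounded norm. The $q$-th derivative of $\chi(\|x\|^2/R^2)$ is $O(R^{-q})$. Hence the derivatives of $B_K$ of orders two to four are bounded. On $\Omega_K$, the quantities $\nabla B_K$ and $p_\iota$ are bounded as well, and the chain rule finishes the proof.

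(b) Where the second term of $\Phi_k$ is present,
$$\nabla\Phi_k=\nabla B_k-c_0\chi\,u_\iota-128c_0\chi'\,p_\iota\nabla^2B_k\nabla B_k,\tag{5}$$
and $\nabla^2B_k\nabla B_k=x+\sum_{j\le k}(\phi(p_j)\phi'(p_j)-p_j)u_j$. At every point, $\nabla\Phi_k$ is thus a combination of $x,u_1,\dots,u_k$ whose coefficients depend only on $\|x\|$ and $p_1,\dots,p_k$. By (4), the coefficient of $u_k$ is at most $2+c_0+224c_0\le3$ in absolute value.

(c) Condition 1 gives $B_K=B_k$ near $x$. If $x\notin\Omega_k$, then $\Phi=\Phi_k=B_k$ near $x$, and the gradient has norm at least $\frac14$.

Now let $x\in\Omega_k$. By (4), $\|x'\|\le|p_k|+\frac14$, so condition 2 excludes $p_k>\frac34$. Hence $\iota\le k$ exists, and $\Phi=\Phi_k$ near $x$. The last term of (5) has norm at most $\frac14\|\nabla B_k\|$. If $\|\nabla B_k\|\ge\frac18$, it follows that $\|\nabla\Phi\|\ge\frac3{32}-c_0\ge c_0/2$. Otherwise $\chi=1$ and $\chi'=0$ in (5), so $\langle\nabla\Phi,u_\iota\rangle=\phi(p_\iota)-c_0\le-c_0/2$. ∎

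Now let $(u_1,\dots,u_K)$ be a uniformly random orthonormal frame. We allow two kinds of adaptive queries:

- A *noisy query* $(x,\tau)$, with $\tau\ge0$, returns $\nabla\Phi(x)$ plus fresh noise $\mathcal N(0,\frac{\tau^2}mI)$. It costs $\min\{1,100/\tau^2\}$.
- A *scalar query* $(x,e)$ returns $\langle e,\nabla\Phi(x)\rangle$ exactly. It costs nothing.

**Lemma A.2.** Fix $K$ and $Q$. Suppose that an algorithm makes fewer than $Q$ queries, of total cost less than $K$. Then its output satisfies $\|\nabla\Phi(\hat x)\|\ge c_0/2$ with probability $1-o(1)$ as $m\to\infty$, uniformly over such algorithms.

*Proof.* Treat the output as a final query. A query belongs to *stage* $k$ if the cost spent before it lies in $[k-1,k)$. Consider the modified experiment in which stage $k$ is answered using $\Phi_k$.

We show that, with probability $1-o(1)$, every query of this experiment satisfies conditions 1 and 2 of Lemma A.1(c) for its stage. On that event the modified and true experiments coincide when they use the same noise, and the output has a large gradient.

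*Condition 1.* The queries of stage $k$ depend on the frame only through $u_1,\dots,u_k$. Given these, each later $u_j$ is uniform on the unit sphere of a space of dimension $m-k$. For a query with $\|x\|\le2R$, we therefore have $\mathbb Ep_j^2\le4R^2/(m-k)$. Markov's inequality and a union bound show that condition 1 fails with probability $o(1)$.

*Condition 2.* Fix $k$, and condition on $u_1,\dots,u_{k-1}$ and on all earlier stages. Then $u_k$ is uniform on the unit sphere of a space of dimension $m-k+1$. Let $E$ be the event that some query of stage $k$ violates condition 2.

We stop the experiment just before it answers the query whose cost ends the stage, which does not affect $E$. The answered queries have total cost below $1$, so the noisy ones satisfy $\sum\tau^{-2}<1/100$. Call the resulting law $\mathbb P$.

Let $\mathbb P_0$ be the law obtained by deleting the term $\lambda u_k$ of Lemma A.1(b) from each noisy answer of the stage. Scalar answers are unchanged. The density $d\mathbb P/d\mathbb P_0$ is a product of Gaussian likelihood ratios. Under $\mathbb P_0$, each has conditional second moment $e^{\lambda^2m/\tau^2}\le e^{9m/\tau^2}$. Hence
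$$\mathbb E_0\,(d\mathbb P/d\mathbb P_0)^2\le e^{0.09m}.$$

Under $\mathbb P_0$, the interaction depends on $u_k$ only through its inner products with at most $2Q$ adaptively chosen vectors, namely the query points $x$ and the directions $e$. Orthonormalize these vectors in order, against $u_1,\dots,u_{k-1}$ and each other, and pad the list to length $2Q$. By rotation invariance, the resulting inner products are distributed as the first $2Q$ coordinates of a uniform unit vector in $\mathbb R^{m-k+1}$.

On $E$, the sum of their squares exceeds $\frac14$. This sum has a Beta distribution, so for large $m$,
$$\mathbb P_0(E)\le\mathrm{poly}(m)\,(3/4)^{m/2}\le e^{-m/8}.$$
By Cauchy–Schwarz, $\mathbb P(E)^2\le e^{0.09m-m/8}\to0$. A union bound over $k$ finishes the proof. ∎

### A.5 Proof of Theorem 4.8

**Step 1: The instance.** Put
$$\epsilon'=\frac{4\epsilon}{c_0},\qquad a=\frac{C_0\epsilon'}\ell,\qquad K=\left\lfloor\frac\Delta{3\epsilon'a}\right\rfloor,\qquad\tilde\Phi(x)=\epsilon'a\,\Phi(x/a).$$
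For $\epsilon^2\le c\Delta\ell$, we have $K=\Omega(\Delta\ell/\epsilon^2)$. By Lemma A.1(a), $\tilde\Phi(0)-\inf\tilde\Phi\le\Delta$, $\|\nabla^2\tilde\Phi\|\le\ell$ and $\|\nabla^3\tilde\Phi\|=O(\ell^2/\epsilon)$.

After this rescaling, observing $\nabla\tilde\Phi$ with noise $\mathcal N(0,\omega I_m)$ costs at most
$$\min\{1,\ C\epsilon^2/(m\omega)\}.\tag{6}$$
By Lemma A.2, a total cost below $K$ leaves $\|\nabla\tilde\Phi(\hat x)\|\ge2\epsilon$ with probability $1-o(1)$.

For a linear isometry $J:\mathbb R^m\to\mathbb R^d$, let $\Pi=I-JJ^\top$ and $\theta_0=0$. Define
$$f(\theta;z)=\tilde\Phi(J^\top\theta)+\frac\mu2\|\Pi\theta\|^2+\langle z,\theta\rangle,\qquad z=\Pi\zeta+\delta\zeta',\tag{7}$$
where $\zeta,\zeta'$ are independent $\mathcal N(0,\nu I_d)$ vectors and $\nu=\sigma^2/(16d)$.

If we condition both vectors to have norm at most $\sigma/2$, then Assumptions 4.1–4.3 hold with $A=\mu\Pi$. This conditioning changes the law of $T$ samples by $o(1)$ in total variation as $d\to\infty$, so we may analyze the Gaussian model.

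We have $\|\nabla^\flat F(\theta)\|\ge\|\nabla\tilde\Phi(J^\top\theta)\|$. Therefore, if a successful algorithm can be simulated with a number of noisy and scalar queries that is independent of $d$, the simulation must be allowed a cost of at least $K$. The simulator knows $J$, so it can supply the term $\mu\Pi\theta$ itself.

**Step 2: Incomplete samples.** Take $d=Mm$ and $Jx=M^{-1/2}(x,\dots,x)$. The $M$ blocks of a sample are exchangeable, so we may number them in the order in which they are queried. Apart from the known term, the $j$-th query to a sample returns
$$X_j+(\Pi\zeta)_j,\qquad X_j=M^{-1/2}\nabla\tilde\Phi(J^\top\theta)+\delta\zeta_j',$$
where $\theta$ is the point of that query.

The blocks of $\Pi\zeta$ sum to zero. The first $M-1$ of them have covariance
$$\nu\big(I_{M-1}-\tfrac1M\mathbf 1\mathbf 1^\top\big)\otimes I_m\ \succeq\ \frac\nu MI .$$
So for $j<M$ we can write $(\Pi\zeta)_j=h_j+h_j'$. Here the $h_j$ are i.i.d. $\mathcal N(0,\frac\nu MI_m)$, and $(h_j')_{j<M}$ is an independent Gaussian family that the simulator draws itself.

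The vector $\sqrt M(X_j+h_j)$ is the answer to one noisy query with $\omega\ge\nu$. By (6), each of the first $M-1$ queries to a sample can be simulated at cost $CM\epsilon^2/\sigma^2$.

**Step 3: Completing a sample.** When the last mask is requested, the simulator obtains $X_M$ with one query. It also recovers each earlier $X_j$ with one further query at the earlier point.

If $\delta=0$, this further query is noiseless. If $\delta>0$, its precision (inverse variance) is the precision of $X_j$ minus that of $X_j+h_j$. The simulator then takes the precision-weighted average of the old and new answers. This average has the variance of $X_j$ and is independent of its difference from the old answer, so the joint law is correct.

The simulator now knows every $h_j$. It therefore knows $(\Pi\zeta)_M=-\sum_{j<M}(h_j+h_j')$ and can answer. These $M$ queries have $\omega\ge M\delta^2\nu$, so each costs at most $\min\{1,C\epsilon^2/(\delta\sigma)^2\}$.

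The simulation uses at most $2T$ queries in all. Lemma A.2 therefore forces
$$CM\left(T\,\frac{\epsilon^2}{\sigma^2}+n\min\Big\{1,\frac{\epsilon^2}{\delta^2\sigma^2}\Big\}\right)\ge K .\tag{8}$$
One of the two terms contributes at least $K/2$, which proves the theorem. ∎

### A.6 Proof of Theorem 4.9

Use the instance (7) with $m=\lfloor\beta d/4\rfloor$. Let $J$ consist of the first $m$ columns of a Haar orthogonal matrix $O$ that is independent of $\Phi$. The simulator knows $O$, but the algorithm does not.

**Step 1: Simulation.** For a complete sample, one noisy query with $\omega=\delta^2\nu$ lets the simulator generate the whole vector $\nabla f(\theta;z)$. By (6), this costs at most $\min\{1,C\epsilon^2/(\beta\delta^2\sigma^2)\}$.

Now let $\dim W\le(1-\beta)d$, and put $\kappa=(\beta/17)^2$. Diagonalize $P_W\Pi P_W$ on $W$. Let $W_1$ be spanned by the eigenvectors with eigenvalue at least $\kappa$, and let $W_0$ be spanned by the others. In this basis the coordinates of $P_Wz$ are independent, and those in $W_1$ have variance at least $\kappa\nu$.

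- On $W_1$, make one noisy query with $\omega=\kappa\nu$. Apply $J$ and add independent noise $\mathcal N(0,\kappa\nu\Pi)$, which gives $J\nabla\tilde\Phi+\mathcal N(0,\kappa\nu I_d)$. Project onto $W_1$ and add the missing variance. The cost is at most $C\epsilon^2/(\beta^3\sigma^2)$.
- On $W_0$, make $\dim W_0$ scalar queries and add the required noise. Abort if $\dim W_0>2T$.

The simulation makes at most $T(2T+1)$ queries and is exact until it aborts. If it aborts with probability $o(1)$, then (8) holds with $\beta^{-3}$ in place of $M$, and the theorem follows.

**Step 2: Aborts are rare.** In the true interaction, condition on $\Phi$, on the algorithm's randomness, and on the vectors $O^\top z$ for all samples. All of these are independent of $O$. Answering a query then requires one multiplication by $O^\top$ and one by $O$.

Reveal the results of these multiplications. When a subspace $W$ is chosen, $O$ has been revealed only on a subspace $Y$ of dimension at most $2T$. By the invariance of Haar measure, applied after each multiplication, $O$ is conditionally a uniform isometry from $Y^\perp$ onto $(OY)^\perp$. This is the conditioning used by Rangan et al. (2019).

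The subspace $W'=W\cap(OY)^\perp$ has codimension at most $2T$ in $W$. Its preimage $O^\top W'$ is a uniformly random subspace of $Y^\perp$, of dimension $q\le(1-\beta)d$. Let $H$ consist of the vectors in $Y^\perp$ whose first $m$ coordinates vanish. For large $d$, we have $\dim H\ge(1-\beta/2)d$. Also $\|\Pi w\|\ge\|P_HO^\top w\|$ for every $w$.

Represent $O^\top W'$ as the range of a standard Gaussian matrix $\Gamma$ with $q$ columns in $Y^\perp$. With probability at least $1-2e^{-t^2/2}$, the singular values of a $p\times q$ standard Gaussian matrix with $p\ge q$ lie within $\sqrt q+t$ of $\sqrt p$ (Davidson & Szarek, 2001, Theorem II.13). Apply this to $\Gamma$ and to $P_H\Gamma$, with $t=\beta\sqrt d/8$. With probability $1-o(1)$, every unit vector $w\in W'$ satisfies
$$\|\Pi w\|\ge\frac{\sqrt{\dim H}-\sqrt q-t}{2\sqrt d+t}\ge\frac\beta{17}.$$
By the Courant–Fischer theorem, at most $2T$ eigenvalues of $P_W\Pi P_W$ on $W$ are then below $\kappa$. A union bound over the $T$ queries shows that the simulation aborts with probability $o(1)$. ∎
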